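# A short proof of termination for the Miyamoto–Agusta ℓ₁ fuzzy c-means algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given for the termination theorem of Miyamoto and Agusta on ℓ₁ fuzzy c-means, with exponent $m>1$ and with their rules for breaking ties. The original proof combines finiteness of the set of cluster centers with uniqueness of the optimal grades of membership. It is shown that uniqueness is unnecessary. After the first iteration, every iteration that fails the stopping test strictly lowers a function of the centers alone, and it remains only to count the values of this function. The monotonicity statement and the original bound on the number of iterations are both obtained, and the same count improves the bound. Two small examples clarify the role of ties.

## 1 Introduction

Fuzzy c-means (FCM; Bezdek, 1981) alternately updates cluster centers and grades of membership. Its ℓ₁ version was studied by Jajuga (1991) and by Bobrowski and Bezdek (1991). Miyamoto and Agusta (1995) calculated the centers by a linear search, called algorithm CC. They proved that the objective function never increases and that the whole procedure stops within $|Z^c|+1$ iterations, where $c$ is the number of clusters and $Z$ is the grid generated by the coordinates of the data.

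Their proof, the only one of this theorem known to us, has two branches. When the objective function stalls, a uniqueness lemma for the grades shows that the algorithm stops. That lemma uses strict convexity, with a separate treatment of data points lying on a center. When the objective function decreases, an argument by contradiction shows that the old centers never return. In addition, optimality of the grades is quoted from the literature, and the properties underlying CC are stated without proof.

This paper replaces both branches by one chain of inequalities. The key observation is that *the calculated grades are a function of the centers, so if the grades have moved, the centers have moved*. Since CC moves a center only for a strict gain, the case of equal objective values never has to be examined. The two facts needed about the updates are proved directly from their definitions.

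The tools are classical. Descent on a finite set is the usual argument for crisp c-means (Selim and Ismail, 1984), and Huang and Ng (1999) apply it to fuzzy k-modes. Those algorithms stop when the objective value repeats, so strict descent is built into the stopping rule, whereas the test considered here compares grades. Razakarivony and Barrau (2020) use finiteness of the set of objective values for median shift, followed by a further argument for stalled values. Elimination of the grades from the objective function is the reformulation of Hathaway and Bezdek (1995). The resulting function for $m=2$ is also used, together with weighted medians, in the ℓ₁ method of Asamov and Ben-Israel (2015). The algorithm, the grid $Z$, and the rules for ties are due to Miyamoto and Agusta. Our contribution is the shorter deduction and the smaller bound that comes with it.

Section 2 states the algorithm, correcting a misprinted exponent and specifying one case that the original pseudocode leaves undefined. Section 3 contains the entire proof, and Section 4 gives the examples.

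## 2 Grades and cluster centers in ℓ₁ FCM

Let $x_k=(x_{k1},\dots,x_{kp})\in\mathbf R^p$, $k=1,\dots,n$, be the data, and fix a positive integer $c$ and a real number $m>1$. Let $M$ be the set of nonnegative $c\times n$ matrices $U=(u_{ik})$ whose columns each sum to one. For $U\in M$ and centers $v=(v_1,\dots,v_c)\in\mathbf R^{cp}$, the objective function is

$$J(U,v)=\sum_{i=1}^c\sum_{k=1}^n (u_{ik})^m\,\|x_k-v_i\|_1 .$$

Write $X_j=\{x_{1j},\dots,x_{nj}\}$ and $Z=X_1\times\dots\times X_p$. Data points and coordinates may be repeated. As in the original theorem, arithmetic is exact.

**Algorithm FCM** (Miyamoto and Agusta, 1995)

(a) Choose $U^{(0)}\in M$ and put $s=0$.

(b) Obtain $v^{(s)}$ by algorithm CC below.

(c) Put $U^{(s+1)}=G(v^{(s)})$, with $G$ defined below.

(d) Stop if $\|U^{(s+1)}-U^{(s)}\|<\epsilon$ in a fixed matrix norm. Otherwise increase $s$ by one and return to (b).

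One execution of (b)–(d) is called an iteration.

The matrix $G(v)=(g_{ik})\in M$ is defined column by column. Put $d_{ik}=\|x_k-v_i\|_1$. If $d_{1k},\dots,d_{ck}$ are all positive, then

$$g_{ik}=\frac{d_{ik}^{-1/(m-1)}}{\sum_{l=1}^c d_{lk}^{-1/(m-1)}}. \tag{1}$$

Otherwise

$$g_{ik}=1\ \text{ for the least } i \text{ with } d_{ik}=0,\qquad g_{ik}=0\ \text{ for all other } i. \tag{2}$$

These correspond to equations (5), (11), and (12) of the original paper. Its equation (5) has the exponent outside the sum, which for $m\ne2$ does not in general give a matrix in $M$. Formula (1) is the formula of Bezdek (1981) that is being quoted there.

**Algorithm CC** (for the coordinate $v^{(s)}_{ij}$)

(a) Sort $x_{1j},\dots,x_{nj}$ as $y_1\le\dots\le y_n$, and let $\alpha_1,\dots,\alpha_n$ be the weights $(u^{(s)}_{ik})^m$ in the same order. Form the nondecreasing sequence

$$S_r=\sum_{l\le r}\alpha_l-\sum_{l>r}\alpha_l,\qquad r=0,\dots,n. \tag{3}$$

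(b) Let $a$ be the first index with $S_a\ge0$ and $b$ the first index with $S_b>0$. Put $W=\{y_a,\dots,y_b\}$.

(c) If $s\ge1$ and $v^{(s-1)}_{ij}\in W$, keep this value. Otherwise output any element of $W$.

The indices $a$ and $b$ are those at which the two loops of the original pseudocode end. If some weight is positive, then $S_0<0<S_n$, and so $1\le a\le b\le n$. If all weights vanish, the pseudocode runs out of range, and we take $W=X_j$. This agrees with the original specification of $W$ as the set of all minimizing elements in $X_j$. In every case $v^{(s)}\in Z^c$.

## 3 Termination of the algorithm

**Theorem.** Let $m>1$, $\epsilon>0$, and $U^{(0)}\in M$. Whatever choices are made in CC, the algorithm FCM of Section 2 satisfies

$$J(U^{(s)},v^{(s)})\ge J(U^{(s+1)},v^{(s)})\ge J(U^{(s+1)},v^{(s+1)}),\qquad s=0,1,2,\dots, \tag{4}$$

and it stops after a number of iterations not exceeding

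$$\binom{|Z|+c-1}{c}+1\ \le\ |Z^c|+1 .$$

We need one lemma for each update. Both are standard in substance: the first is the tangent argument of convex programming, and the second is the minimizing property of weighted medians.

**Lemma 1.** $J(G(v),v)\le J(U,v)$ for all $U\in M$ and $v\in\mathbf R^{cp}$.

(Proof) Fix a column $k$ and omit this subscript. The product $g_i^{m-1}d_i$ has a value $\lambda$ independent of $i$. This is immediate from (1), and it holds with $\lambda=0$ under (2). The convex function $t^m$ on $[0,\infty)$ lies above its tangent at $g_i$, so

$$\sum_i (u_i^m-g_i^m)\,d_i\ \ge\ \sum_i m\,g_i^{m-1}(u_i-g_i)\,d_i\ =\ m\lambda\sum_i(u_i-g_i)\ =\ 0 .$$

Summing over the columns gives the lemma. ∎

**Lemma 2.** If $s\ge1$ and $v^{(s)}\ne v^{(s-1)}$, then $J(U^{(s)},v^{(s)})<J(U^{(s)},v^{(s-1)})$.

(Proof) We have $J(U^{(s)},v)=\sum_{i,j}F_{ij}(v_{ij})$, where $F_{ij}(w)=\sum_r\alpha_r|w-y_r|$ in the notation of CC. It suffices to show that each coordinate that changes strictly lowers its own term.

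The old value of such a coordinate is in $X_j\setminus W$, so its weights do not all vanish. Put $y_0=-\infty$ and $y_{n+1}=+\infty$. By (3), the continuous function $F_{ij}$ has slope $S_r$ between $y_r$ and $y_{r+1}$. This slope is negative for $r<a$, zero for $a\le r<b$, and positive for $r\ge b$. Hence the minimizers of $F_{ij}$ form exactly the interval $[y_a,y_b]$. Since $X_j\cap[y_a,y_b]=W$, the new value is a minimizer and the old value is not. ∎

(Proof of the theorem) The two inequalities in (4) follow from Lemmas 1 and 2, respectively.

Put $R(v)=J(G(v),v)$. If the algorithm does not stop at an iteration $s\ge1$, then

$$G(v^{(s)})=U^{(s+1)}\ne U^{(s)}=G(v^{(s-1)}).$$

Therefore $v^{(s)}\ne v^{(s-1)}$, and the lemmas give

$$R(v^{(s)})\ \le\ J(U^{(s)},v^{(s)})\ <\ J(U^{(s)},v^{(s-1)})\ =\ R(v^{(s-1)}). \tag{5}$$

Thus the iterations $s=0,1,\dots$ at which the algorithm does not stop give distinct values of $R$ on $Z^c$. The total number of iterations is at most $|R(Z^c)|+1\le|Z^c|+1$, which completes the proof of the original theorem.

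For the smaller bound, note that $R(v)=\min_{U\in M}J(U,v)$ by Lemma 1. Hence $R$ does not depend on the order of the centers, and $|R(Z^c)|$ is at most the number $\binom{|Z|+c-1}{c}$ of multisets of $c$ points of $Z$. ∎

## 4 Numerical examples

The following examples are not used in the proof. They show the difference between uniqueness of the optimal grades and the use of a fixed rule $G$. In both, $p=1$, $c=m=2$, the data are $-1,0,1$, all initial grades are $1/2$, and $\epsilon$ is sufficiently small.

**Example 1.** For both clusters, (3) gives the sequence $(-\frac34,-\frac14,\frac14,\frac34)$. Hence $v^{(0)}=(0,0)$ and

$$U^{(1)}=\begin{pmatrix}1/2&1&1/2\\ 1/2&0&1/2\end{pmatrix}.$$

At the next iteration $W=\{0\}$ for the first cluster and $W=\{-1,0,1\}$ for the second. Both centers are kept, so $U^{(2)}=U^{(1)}$ and the algorithm stops.

Here $J(U^{(1)},v^{(0)})=J(U^{(0)},v^{(0)})=1$, although $U^{(1)}\ne U^{(0)}$. Equal objective values therefore do not force equal grades, contrary to the literal statement of Lemma 2 of Miyamoto and Agusta (1995). Their theorem is unaffected, because they apply that lemma only when two successive tuples of centers coincide.

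**Example 2.** Suppose that, instead of following (2), we give the middle point to the first and second clusters in turn. By the calculation above, with the clusters interchanged when necessary, the centers remain $(0,0)$. Each update is still an exact minimization. However, the grades alternate between $U^{(1)}$ and the matrix with its rows exchanged, and the algorithm never stops. The requirement that the grades be determined by the centers thus cannot simply be dropped.

## 5 Conclusions

The termination theorem of Miyamoto and Agusta has been proved for every $m>1$ and every initial fuzzy partition, with their rules for ties and with a bound that is never larger than theirs. The proof is simpler in the following respects.

(i) Uniqueness of the optimal grades, strict convexity, and the analysis of equal objective values are not used.

(ii) No argument by contradiction is needed to exclude a return to earlier centers, since (5) is strict descent of a function of the centers.

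(iii) No result on FCM is quoted. One tangent inequality covers both (1) and (2), and the slopes (3) give all that is needed about CC.

The argument for (5) applies to other dissimilarities whenever the centers range over a finite set, a fixed rule selects optimal grades, and the centers move only for a strict gain. The bound obtained here can still be exponential in $p$ and $c$, and the true worst-case number of iterations is a subject for further study.
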